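\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\AS}{\texttt{AS-$\ell_1$}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\DeclareMathOperator{\sign}{sgn}

\begin{document}

\title{A short convergence proof for the active-set non-monotone projected gradient over the $\ell_1$-ball}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm \AS\ of Cristofari, De Santis, Lucidi and Rinaldi minimizes a smooth function over the $\ell_1$-ball by alternating an active-set step with a non-monotone projected-gradient step. We give a short proof of their theorem that all its limit points are stationary, using only the descent lemma and the variational inequality for projections. The active-set estimate never discards the Frank-Wolfe vertex, so the first-order decreases of the two steps bound the stationarity gap over the whole ball. A linear recursion for the objective values then shows that these decreases vanish. The argument also shows that the gaps are square-summable.
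\end{abstract}

\section{Introduction}
This note concerns the problem
\begin{equation}\label{prob}
\min_{x\in\B}\ \varphi(x), \qquad \B=\{x\in\R^n \colon \|x\|_1\le\tau\},
\end{equation}
where $\tau>0$ and $\varphi\colon\R^n\to\R$ is a possibly non-convex function with $L$-Lipschitz gradient, $L>0$, in the Euclidean norm $\|\cdot\|$. The best-known instance is the LASSO~\cite{tib}.

Solutions of~\eqref{prob} are often sparse. To take advantage of this, Cristofari, De Santis, Lucidi and Rinaldi~\cite{cdlr} introduced the algorithm \AS, and proved that every limit point of its iterates is stationary~\cite[Theorem~3.5]{cdlr}. Theirs is the only proof of this theorem that we know of. It has four stages. A reformulation over the simplex, with a result from~\cite{simplex}, is used to justify the active-set step. A simultaneous induction on three limits shows that the objective values converge. An argument by contradiction along subsequences shows that the directional derivatives vanish. A second such argument fixes the active set and treats active and non-active indices separately.

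The longest stage is the second, which adapts the backward induction of Grippo, Lampariello and Lucidi~\cite{gll}. That induction is still the usual tool for their line search (see, e.g., \cite{km}, \cite[Lemma~3.7]{lms} and \cite[Proposition~4.1]{jw}), but quantitative tools exist as well. For unconstrained problems, Dai~\cite{dai} bounds the growth of the gradient from one iterate to the next. Under Kurdyka--{\L}ojasiewicz assumptions, bounds on the increase of the objective are used in~\cite{lms,qtpq}. Closest to this note is the work of Jia and Wang~\cite[Proposition~5.1]{jw} on proximal gradient methods. They combine the descent lemma with the acceptance test to bound each step by the decrease of the reference value over one memory window. Working with locally Lipschitz gradients, they derive this bound after the backward induction and with its help. None of these results covers \AS, which projects onto a set that changes with the iteration and makes an extra move between line searches.

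Our proof has two ingredients. The first is that the set onto which \AS\ projects always contains a vertex minimizing the linearized objective over the whole ball. Testing the projection against that vertex gives an explicit bound on the violation of stationarity. Together with the standard lower bound on Armijo stepsizes, this replaces the first, third and fourth stages above. The second ingredient is a linear recursion of the kind found in~\cite{jw}. We show that it holds across both steps of \AS\ from the first iteration on, and we use it in place of the backward induction. As a result, we extract no subsequences and do not track the indices that attain the reference values.

We take only two textbook facts for granted. One is the descent lemma~\cite[Lemma~1.2.3]{nes}:
\begin{equation}\label{dl}
\varphi(y)\le\varphi(x)+\nabla\varphi(x)^T(y-x)+\frac L2\|y-x\|^2, \qquad \forall x,y\in\R^n.
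\end{equation}
The other~\cite{ber} is that the projection $p$ of a point $z$ onto a non-empty closed convex set $S$ satisfies
\begin{equation}\label{proj}
(z-p)^T(y-p)\le0, \qquad \forall y\in S.
\end{equation}

Section~\ref{sec:est} recalls the active-set estimate and proves what we need about it. Section~\ref{sec:alg} states the algorithm and proves the theorem. Section~\ref{sec:conc} contains closing comments.

\section{The active-set estimate}\label{sec:est}
As in~\cite{cdlr}, stationarity is tested on the vertices $\pm\tau e_i$ of $\B$.

\begin{definition}
A point $x\in\B$ is stationary for~\eqref{prob} if $\nabla\varphi(x)^T(\sigma\tau e_i-x)\ge0$ for all $i=1,\ldots,n$ and $\sigma=\pm1$.
\end{definition}

The largest violation of these inequalities is the Frank-Wolfe gap (see, e.g., \cite[Section~5.1]{brz}, which also relates it to the projected gradient):
\[
G(x)=\max_{i,\sigma}\nabla\varphi(x)^T(x-\sigma\tau e_i)=\nabla\varphi(x)^Tx+\tau\|\nabla\varphi(x)\|_\infty .
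\]
On $\B$, the function $G$ is continuous and non-negative, and its zeros are exactly the stationary points.

Fix $\epsilon>0$. The estimate $A(x)$ of~\cite{cdlr} consists of the indices $i$ for which
\[
\epsilon\tau\nabla\varphi(x)^T(\tau e_i+x)\le t\le\epsilon\tau\nabla\varphi(x)^T(\tau e_i-x)
\]
holds both for $t=0$ and for $t=x_i$. Equivalently, $i\in A(x)$ if and only if
\begin{equation}\label{est}
\max\{0,\sigma x_i\}\le\epsilon\tau\nabla\varphi(x)^T(\sigma\tau e_i-x) \qquad\text{for both }\sigma=\pm1.
\end{equation}
The algorithm projects onto the closed convex set
\[
\B(x)=\{y\in\B\colon y_i=0,\ \forall i\in A(x)\}.
\]

\subsection{Descent property}
The theorem in~\cite{cdlr} assumes $0<\epsilon\le1/(\tau^2nL(2C+1))$ for some $C>0$. Whatever the value of $C$, this implies the following condition, which is all we use.

\begin{assumption}\label{ass}
$0<\epsilon\le 1/(\tau^2nL)$.
\end{assumption}

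The next proposition describes the active-set step. The computation in its second part is a condensed form of the one in~\cite[Proposition~2.7]{cdlr}.

\begin{proposition}\label{prop:as}
Under Assumption~\ref{ass}, let $x\in\B$ be non-stationary. Write $g=\nabla\varphi(x)$ and $A=A(x)$, take any $j$ with $|g_j|=\|g\|_\infty$, and set
\begin{equation}\label{xt}
v=-\tau\sign(g_j)e_j, \qquad
\tilde x=x-\sum_{i\in A}x_ie_i-\sign(g_j)\Bigl(\sum_{i\in A}|x_i|\Bigr)e_j .
\end{equation}
Then, with $a=g^T(x-\tilde x)$,
\begin{enumerate}
\item[(i)] $j\notin A$, and both $v$ and $\tilde x$ belong to $\B(x)$;
\item[(ii)] $L\|\tilde x-x\|^2\le a$ and $\varphi(\tilde x)\le\varphi(x)-a/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $G(x)>0$, we have $g_j\ne0$. For $i=j$ and $\sigma=-\sign(g_j)$, the right-hand side of~\eqref{est} is $\epsilon\tau g^T(v-x)=-\epsilon\tau G(x)<0$. Hence $j\notin A$, so $v$ and $\tilde x$ vanish on $A$. Moreover, $\|v\|_1=\tau$ and $\|\tilde x\|_1\le\|x\|_1\le\tau$.

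(ii) For $i\in A$, choose $\sigma$ with $\sigma x_i=|x_i|$ and multiply~\eqref{est} by $|x_i|$. As $-g^Tx\le\tau|g_j|$, summing over $A$ gives
\[
\sum_{i\in A}x_i^2\le\epsilon\tau^2\sum_{i\in A}\bigl(g_ix_i+|g_j|\,|x_i|\bigr)=\epsilon\tau^2a .
\]
In particular, $a\ge0$. By the Cauchy--Schwarz inequality and $|A|\le n-1$,
\[
\|\tilde x-x\|^2=\sum_{i\in A}x_i^2+\Bigl(\sum_{i\in A}|x_i|\Bigr)^2\le n\sum_{i\in A}x_i^2\le n\epsilon\tau^2a\le\frac aL .
\]
Now~\eqref{dl} yields $\varphi(\tilde x)\le\varphi(x)-a+a/2$.
\end{proof}

\section{The algorithm}\label{sec:alg}
Algorithm~\ref{alg} restates Algorithms~1 and~2 of~\cite{cdlr}. Besides $\epsilon$, its parameters are $\gamma,\delta\in(0,1)$, an integer memory length $n_m>0$, and bounds $0<\underline m\le\overline m<\infty$. The index $j$ in~\eqref{xt} and the coefficient $m^k$ may be chosen by any rule.

\begin{algorithm}[ht]
\caption{\AS~\cite{cdlr}}\label{alg}
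\begin{algorithmic}[1]
\State Take $x^0\in\B$
\For{$k=0,1,\ldots$}
\State Stop if $G(x^k)=0$
\State Obtain $\tilde x^k$ from $x^k$ by~\eqref{xt}
\State Pick $m^k\in[\underline m,\overline m]$
\State Let $\hat x^k$ be the projection of $\tilde x^k-m^k\nabla\varphi(\tilde x^k)$ onto $\B(x^k)$
\State Put $d^k=\hat x^k-\tilde x^k$ and $\bar\varphi^k=\max_{0\le i\le\min\{n_m,k\}}\varphi(\tilde x^{k-i})$
\State If $\nabla\varphi(\tilde x^k)^Td^k<0$, let $\alpha^k$ be the first $\alpha$ among $1,\delta,\delta^2,\ldots$ that satisfies~\eqref{armijo}; otherwise let $\alpha^k=0$
\State Put $x^{k+1}=\tilde x^k+\alpha^kd^k$
\EndFor
\end{algorithmic}
\end{algorithm}

The acceptance test of the line search is
\begin{equation}\label{armijo}
\varphi(\tilde x^k+\alpha d^k)\le\bar\varphi^k+\gamma\alpha\nabla\varphi(\tilde x^k)^Td^k .
\end{equation}
All iterates are feasible, since $x^{k+1}$ lies on the segment joining $\tilde x^k$ and $\hat x^k$.

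\subsection{Global convergence analysis}
At an iteration where the algorithm does not stop, denote the first-order decreases of its two steps by
\[
a_k=\nabla\varphi(x^k)^T(x^k-\tilde x^k), \qquad b_k=-\nabla\varphi(\tilde x^k)^Td^k .
\]
We begin by showing that these two numbers control the gap.

\begin{lemma}\label{lem:gap}
Under Assumption~\ref{ass}, we have $a_k,b_k\ge0$, $\|d^k\|^2\le m^kb_k$ and
\begin{equation}\label{gap}
G(x^k)\le a_k+2\tau\sqrt{La_k}+b_k+2\tau\sqrt{b_k/\underline m}.
\end{equation}
\end{lemma}

\begin{proof}
Drop the index $k$, and write $g=\nabla\varphi(x)$ and $\tilde g=\nabla\varphi(\tilde x)$. Inequality~\eqref{proj} reads
\[
m\,\tilde g^T(\hat x-y)\le d^T(y-\hat x), \qquad\forall y\in\B(x).
\]
By Proposition~\ref{prop:as}(i), we may take $y=\tilde x$ and $y=v$. The first choice gives $\|d\|^2\le mb$, so $b\ge0$. Since $\B$ has diameter $2\tau$, the second gives
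\[
\tilde g^T(\hat x-v)\le2\tau\|d\|/m\le2\tau\sqrt{b/\underline m}.
\]
By Proposition~\ref{prop:as}(ii), $a\ge0$ and
\[
(g-\tilde g)^T(\tilde x-v)\le2\tau L\|x-\tilde x\|\le2\tau\sqrt{La}.
\]
Substituting these two bounds into the identity
\[
G(x)=g^T(x-v)=a+(g-\tilde g)^T(\tilde x-v)+b+\tilde g^T(\hat x-v)
\]
proves~\eqref{gap}.
\end{proof}

Next, we bound the new objective value by a weighted mean of the old one and the reference value. Set
\[
\kappa=\frac{L\overline m}2,\qquad
\underline\alpha=\min\Bigl\{1,\frac{\delta(1-\gamma)}\kappa\Bigr\},\qquad
\theta=\frac\gamma{\gamma+\kappa}\in(0,1).
\]

\begin{lemma}\label{lem:rec}
Under Assumption~\ref{ass}, the line search terminates and, with $r_k=a_k/2+\underline\alpha\,b_k$,
\begin{equation}\label{rec}
\varphi(x^{k+1})\le\theta\bigl(\varphi(x^k)-r_k\bigr)+(1-\theta)\bar\varphi^k .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{dl} and $\|d^k\|^2\le\overline m\,b_k$, for all $\alpha\in[0,1]$,
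\begin{equation}\label{quad}
\varphi(\tilde x^k+\alpha d^k)\le\varphi(\tilde x^k)-\alpha b_k+\kappa\alpha^2b_k .
\end{equation}
As $\varphi(\tilde x^k)\le\bar\varphi^k$, every such $\alpha$ with $\kappa\alpha\le1-\gamma$ satisfies~\eqref{armijo}. Thus, if $b_k>0$, the search ends with $\alpha^k\ge\underline\alpha$. If $b_k=0$, then $\alpha^k=0$, which also satisfies~\eqref{armijo}. In both cases,
\[
\alpha^kb_k\ge\underline\alpha\,b_k
\qquad\text{and}\qquad
(\alpha^k)^2b_k\le\alpha^kb_k\le\frac{\bar\varphi^k-\varphi(x^{k+1})}\gamma .
\]
Use these bounds and $\varphi(\tilde x^k)\le\varphi(x^k)-a_k/2$ in~\eqref{quad} with $\alpha=\alpha^k$:
\[
\varphi(x^{k+1})\le\varphi(x^k)-r_k+\frac\kappa\gamma\bigl(\bar\varphi^k-\varphi(x^{k+1})\bigr).
\]
Solving for $\varphi(x^{k+1})$ gives~\eqref{rec}.
\end{proof}

The theorem of~\cite{cdlr} follows by iterating~\eqref{rec} over one memory window.

\begin{theorem}\label{th}
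Under Assumption~\ref{ass}, either \AS\ stops at a stationary point, or $G(x^k)\to0$. In particular, all limit points of $\{x^k\}$ are stationary for~\eqref{prob}.
\end{theorem}

\begin{proof}
Suppose that the algorithm does not stop, and put
\[
M=n_m+1,\qquad F_k=\max_{0\le i\le\min\{n_m,k\}}\varphi(x^{k-i}).
\]
We have $\varphi(x^k)\le F_k$, and $\bar\varphi^k\le F_k$ by Proposition~\ref{prop:as}(ii). Hence~\eqref{rec} gives
\[
F_k-\varphi(x^{k+1})\ge\theta r_k\ge0 .
\]
So $\{F_k\}$ is non-increasing, and it converges because $\varphi$ is bounded on $\B$. For $t>k$ we have $\bar\varphi^t\le F_t\le F_k$, and~\eqref{rec} at iteration $t$ gives
\[
F_k-\varphi(x^{t+1})\ge\theta\bigl(F_k-\varphi(x^t)\bigr).
\]
Therefore $F_k-\varphi(x^{k+i})\ge\theta^ir_k\ge\theta^Mr_k$ for $i=1,\ldots,M$. Since $F_{k+M}$ is the largest of $\varphi(x^{k+1}),\ldots,\varphi(x^{k+M})$, we get
\begin{equation}\label{window}
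\theta^Mr_k\le F_k-F_{k+M}.
\end{equation}
The right-hand side tends to zero, and so do $a_k$ and $b_k$. By~\eqref{gap}, $G(x^k)\to0$. As $\B$ is closed and $G$ is continuous, every limit point $x^*$ is feasible and satisfies $G(x^*)=0$.
\end{proof}

\begin{remark}
The proof also gives a quantitative statement. Summing~\eqref{window} over an infinite run, we obtain
\[
\sum_{k\ge0}r_k\le R:=M\theta^{-M}\Bigl(\varphi(x^0)-\min_{\B}\varphi\Bigr).
\]
Since $a_k\le2r_k$, $b_k\le r_k/\underline\alpha$ and $r_k\le\sqrt{Rr_k}$, inequality~\eqref{gap} yields $G(x^k)\le c\sqrt{r_k}$, where
\[
c=(2+1/\underline\alpha)\sqrt R+2\tau\bigl(\sqrt{2L}+(\underline\alpha\,\underline m)^{-1/2}\bigr).
\]
Thus $\sum_kG(x^k)^2\le c^2R$. For every $\eta>0$, at most $c^2R/\eta^2$ iterates of the entire run have $G(x^k)\ge\eta$. The constant is exponential in $n_m$, and we do not claim that it is sharp.
\end{remark}

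\section{Conclusions}\label{sec:conc}
We have derived the convergence theorem for \AS\ from the two one-iteration inequalities~\eqref{gap} and~\eqref{rec}, with no change to the algorithm and no added hypothesis. The active-set estimate enters only through Proposition~\ref{prop:as}: it must keep a Frank-Wolfe vertex available, and the first-order decrease of its step must be at least $L$ times the squared length of that step. Any other rule with the properties listed there is covered by the same proof. For the numerical behavior of the method, see~\cite{cdlr}.

\end{document}
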